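# Coverage of highest density regions calibrated on unpaired or mismatched responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Faugeras proposed to set the level of a highest conditional density region by evaluating the conditional density at all the observed responses, whatever their covariates. This calibrates the region on the marginal law instead of the conditional one. We prove that the population version of the rule nevertheless has average coverage at least nominal, for every conditional density.

The same inequality gives the exact worst-case average coverage of ordinary highest density regions when each training response is replaced, with a constant probability $\rho<1$, by an independent draw from the marginal law. Whatever $\rho$, the population error on correct pairs is at most $1.2984\ldots$ times the nominal error, and this constant is the best possible. Both bounds hold asymptotically for the quantile-copula estimator on i.i.d. data, without smoothness of the density. The first then requires that the density have no flat part.

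**Key Words:** Level set, Conditional density, Copula density, Coverage probability, Record linkage, Label noise, Conformal prediction.

## 1 Introduction

Suppose that a response $Y$ is predicted from $X=x$ by a level set $\{y: f(y|x)\ge t\}$ of its conditional density. How much coverage survives if the level is computed from responses that do not belong to $x$?

The question comes from section 4.2 of Faugeras [6], which adapts the density quantile method of Hyndman [7] in two ways. For a target coverage $\alpha=1-\varepsilon$, both take for $t$ the empirical $\varepsilon$-quantile of the values of $\hat f(\cdot|x)$ on a sample. The first rule simulates that sample from $\hat f(\cdot|x)$. The second, which we call the *direct rule*, uses the observed responses $Y_1,\dots,Y_n$. These follow the marginal law of $Y$, so the direct rule aims at a set of marginal probability $\alpha$. Its coverage is not studied in [6], where convergence of the level is an assumption.

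A toy model shows what can happen. Let $Y$ fall either in a narrow peak or on a long, low shoulder. The peak has conditional probability $0.8$ for half of the population and $1$ for the other half. For $\alpha=0.9$ the direct rule returns the peak at every $x$. Its conditional coverage is never $0.9$, but its average coverage is exactly $0.9$. When the region moves with $x$, there is no evident reason for the errors to compensate. We show that the average coverage is nonetheless *never below* $\alpha$ (Theorem 3.1).

The same phenomenon arises in linked data files, where an unknown fraction $\rho$ of the records carries the response of another individual. In the usual mixture model, see Slawski et al. [10], the analyst then estimates
$$f_\rho(y|x)=(1-\rho)f(y|x)+\rho\, g(y), \tag{1}$$
where $g$ is the density of $Y$. A highest density region of $f_\rho$ is calibrated partly on the conditional law and partly on the marginal one. Either calibration alone is valid on average, but their mixture is not. We compute its worst-case error for every $\varepsilon$ and $\rho$ (Theorem 4.1). For $\varepsilon\le1-\rho$ it is
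$$\frac{1-\exp(-\rho/(1-\rho))}{\rho}\,\varepsilon\ \le\ 1.2985\,\varepsilon .$$

Two lines of work are close to these results. The first concerns conformal prediction with noisy labels. Barber et al. [1] bound the clean error by $\varepsilon/(1-\rho)$ under arbitrary contamination, and Zhang, Zhang and He [12] show that this is sharp in that generality. Einbinder et al. [3] and Sesia, Wang and Tong [9] obtain conservative coverage under stochastic dominance conditions on the scores, for instance when the noise moves the labels towards uniformity and preserves their ranking. Corrections for a known or estimated noise model are also given in [9]. The noise (1) need satisfy neither dominance nor rank preservation. Our bound requires neither, is uniform in $\rho$, and has a finite-sample conformal version (Theorem 5.2).

The second line is Bayesian, with $y$ as the parameter. Evans and Shakhatreh [4, Lemma 6 and Theorem 9] prove that level sets of the *ratio* $f(y|x)/g(y)$ have more posterior than prior probability. They remark that highest posterior density regions often do too, without an apparent general proof. We find that this holds on average when the prior content is fixed. It can fail, by an amount that we determine exactly, when the posterior content is fixed (Proposition 4.3).

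Section 2 defines the predictors and proves the basic inequality. Sections 3 and 4 treat unpaired and mismatched responses at the population level, and section 5 treats estimated regions. Auxiliary results and the extremal examples are in the appendix, section 6.

## 2 Level sets and their calibration

### 2.1 Definition of the two predictors

Until section 5, $X$ takes values in an arbitrary measurable space $\mathcal X$ and has law $\mu$. The real variable $Y$ has a finite, jointly measurable conditional density $f(y|x)$. Its law $\nu$ has density $g(y)=\int f(y|x)\mu(dx)$. On $\mathcal Y=\{0<g<\infty\}$, put $r(x,y)=f(y|x)/g(y)$. When $X$ is real and continuous, $r(x,y)=c(F(x),G(y))$, with $c$ the copula density and $F,G$ the marginal distribution functions. The property of $r$ that matters is
$$\int r(x,y)\,\mu(dx)=1\qquad\text{for every } y\in\mathcal Y. \tag{2}$$

A *region* is a measurable set $\mathcal C\subset\mathcal X\times\mathbb R$, with sections $\mathcal C(x)$. Its conditional, marginal and average errors are
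$$e_{\mathcal C}(x)=\int_{\mathcal C(x)^c}f(y|x)\,dy,\qquad m_{\mathcal C}(x)=\nu(\mathcal C(x)^c),\qquad \operatorname{err}(\mathcal C)=\int e_{\mathcal C}\,d\mu=P(Y\notin\mathcal C(X)).$$
It is a *level set* of a function $p(y|x)\ge0$ if, for some measurable $t:\mathcal X\to[0,\infty]$,
$$\{y:p(y|x)>t(x)\}\subset\mathcal C(x)\subset\{y:p(y|x)\ge t(x)\}.$$

Fix $\alpha=1-\varepsilon\in(0,1)$ and $\rho\in[0,1)$.

**Definition 2.1.** *The highest density region $\mathcal C^H_\rho(x)$ and the direct region $\mathcal C^D_\rho(x)$ are the sets $\{y:f_\rho(y|x)\ge t\}$, where $t$ is the largest level for which the set has probability at least $\alpha$ under $f_\rho(\cdot|x)$ and under $\nu$, respectively.*

We omit the index when $\rho=0$. Errors always refer to a correct pair, with conditional density $f$. Some statements exclude flat parts, in the following sense.

**(N)** A conditional density $p$ satisfies (N) if, for $\mu$-almost every $x$, all the sets $\{y:p(y|x)=t\}$ with $t>0$ are Lebesgue null.

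### 2.2 A comparison inequality

The factorisation $f=g\,r$ turns the condition $f(y|x)\ge t(x)$ into $r(x,y)\ge t(x)/g(y)$. As $y$ varies, the curves $x\mapsto t(x)/g(y)$ never cross. We isolate this feature.

**Definition 2.2.** *Let $q:\mathcal X\times\mathcal Y\to[0,\infty)$ be measurable. A region $\mathcal C$ is $q$-ordered if there are measurable functions $\tau_y:\mathcal X\to[0,\infty]$, $y\in\mathcal Y$, such that*

*(i) for any $y,y'$, either $\tau_y\le\tau_{y'}$ everywhere or $\tau_y\ge\tau_{y'}$ everywhere;*

*(ii) $q(x,y)\ge\tau_y(x)$ when $y\in\mathcal C(x)$, and $q(x,y)\le\tau_y(x)$ otherwise.*

A level set of $p$ is $(p/g)$-ordered. A $q$-ordered region is also $\psi(q)$-ordered for any nondecreasing $\psi:[0,\infty)\to[0,\infty)$, with thresholds $\psi(\tau_y)$ and $\psi(\infty)=\sup\psi$. Taking
$$\psi_\rho(z)=(z-\rho)_+/(1-\rho)$$
shows that *every level set of $f_\rho$ is $r$-ordered*.

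**Theorem 2.1.** *If $\mathcal C$ is $q$-ordered, then for every $s\ge0$,*
$$\int_{\{m_{\mathcal C}\le s\}}e_{\mathcal C}\,d\mu\ \le\ s+\|q-r\|_{L^1(\mu\otimes\nu)}. \tag{3}$$

*Proof.* Replace $\mathcal C(x)$ by $\mathbb R$, and every $\tau_y(x)$ by $0$, at the points $x$ where $m_{\mathcal C}(x)>s$. The region remains $q$-ordered. We may therefore assume that $m_{\mathcal C}\le s$ everywhere, and bound $\operatorname{err}(\mathcal C)$.

Suppose first that $q\le M$ for some $M>1$, and replace $\tau_y$ by $\tau_y\wedge M$. Together with the constants $0$ and $M$, these functions form a totally ordered family. Split it into $\mathcal T_-$, the members with $\mu$-integral at most $1$, and $\mathcal T_+$, the others. Each member of $\mathcal T_-$ lies below each member of $\mathcal T_+$.

Choose a nondecreasing sequence $\ell_k$ in $\mathcal T_-$ whose integrals tend to the supremum over $\mathcal T_-$, and let $\ell$ be its limit. Every $\tau\in\mathcal T_-$ satisfies $\tau\le\ell$ a.e. Indeed, either $\tau\le\ell_k$ for some $k$, or $\tau\ge\ell$ while $\int\tau\,d\mu\le\int\ell\,d\mu$. Likewise, a nonincreasing sequence in $\mathcal T_+$ has a limit $u$ lying a.e. below each member of $\mathcal T_+$.

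We have $\ell\le u$ and $\int\ell\,d\mu\le1\le\int u\,d\mu$. Some convex combination $w$ of $\ell$ and $u$ is thus a probability density with respect to $\mu$. For each $y$, either $\tau_y\le w$ a.e. or $\tau_y\ge w$ a.e.

Fix $y\in\mathcal Y$ and let $A_y=\{x:y\notin\mathcal C(x)\}$. We claim that
$$\int_{A_y}\big(r(x,y)-w(x)\big)\,\mu(dx)\le\int|q(x,y)-r(x,y)|\,\mu(dx). \tag{4}$$
If $\tau_y\le w$, then $q(\cdot,y)\le w$ a.e. on $A_y$, and (4) follows. If $\tau_y\ge w$, then $q(\cdot,y)\ge w$ a.e. on $A_y^c$. By (2), the left side of (4) equals $\int_{A_y^c}(w-r(\cdot,y))\,d\mu$, and (4) follows again.

Since $w$ does not depend on $y$, integrating (4) against $\nu$ gives
$$\operatorname{err}(\mathcal C)\le\int m_{\mathcal C}\,w\,d\mu+\|q-r\|_{L^1(\mu\otimes\nu)}\le s+\|q-r\|_{L^1(\mu\otimes\nu)}.$$

For unbounded $q$, we may assume that $q$ is integrable. Apply the bounded case to $q\wedge M$ and let $M\to\infty$, by dominated convergence. □

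## 3 Calibration on unpaired responses

### 3.1 Average coverage of the direct predictor

**Theorem 3.1.** *(i) For every conditional density $f$ and every $\rho\in[0,1)$,*
$$P\big(Y\in\mathcal C^D_\rho(X)\big)\ge\alpha .$$

*(ii) Let $\rho=0$. Assume that $f$ satisfies (N) and that the level $t(x)$ of $\mathcal C^D(x)$ is a.e. positive. Then $t$ is bounded and, with*
$$\pi(y)=\frac{\int t(x)\,\mathbb I_{\mathcal C^D}(x,y)\,\mu(dx)}{\int t\,d\mu},$$
*one has*
$$P\big(Y\in\mathcal C^D(X)\big)-\alpha=\iint|f(y|x)-t(x)|\;\big|\mathbb I_{\mathcal C^D}(x,y)-\pi(y)\big|\,\mu(dx)\,dy. \tag{5}$$
*The coverage equals $\alpha$ if and only if there is a fixed set $B$ with $\mathcal C^D(x)=B$, up to a null set, for almost every $x$.*

*Proof.* The region $\mathcal C^D_\rho$ is $r$-ordered and its marginal error is at most $\varepsilon$. Part (i) is therefore (3) with $q=r$ and $s=\varepsilon$.

For (ii), write $\mathcal C=\mathcal C^D$, and choose $M$ with $\beta:=\nu\{g\le M\}-\varepsilon>0$. The set $\mathcal C(x)\cap\{g\le M\}$ has $\nu$-measure at least $\beta$, hence length at least $\beta/M$. Since $f(\cdot|x)\ge t(x)$ on it, $t(x)\le M/\beta$.

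As in the Neyman–Pearson lemma, the product $(f-t)(\mathbb I_{\mathcal C}-\pi)$ is nonnegative, because $0\le\pi\le1$. It is thus the integrand of (5). By the definition of $\pi$, we have $\int t\,(\mathbb I_{\mathcal C}-\pi)\,d\mu=0$. Hence, whenever $g(y)<\infty$,
$$\int(f-t)(\mathbb I_{\mathcal C}-\pi)\,d\mu=\int f(y|x)\,\mathbb I_{\mathcal C}(x,y)\,\mu(dx)-\pi(y)g(y).$$
By (N), $\nu(\mathcal C(x))=\alpha$ a.e., so $\int\pi g\,dy=\alpha$. Integration in $y$ gives (5).

By (N) again, the right side of (5) vanishes only if $\mathbb I_{\mathcal C}(x,y)=\pi(y)$ a.e., and then $B=\{\pi=1\}$ works. Conversely, a fixed set $B$ has coverage $\nu(B)=\alpha$. □

With the density known, the guarantee holds at every sample size.

**Corollary 3.1.** *Let $Y_1,\dots,Y_n$ be i.i.d. with law $\nu$, independent of $(X,Y)$. Let $Z_{(j)}$ be the $j$th smallest of the values $f(Y_i|X)$. Then $P(f(Y|X)<Z_{(j)})\le j/(n+1)$.*

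*Proof.* Put $R(x,y)=\nu\{y':f(y'|x)\le f(y|x)\}$. The region $\{R>s\}$ is a level set of $f$ with marginal error at most $s$. By (3), $P(R(X,Y)\le s)\le s$, so $R(X,Y)$ is stochastically larger than a uniform variable.

Given $(X,Y)$, the event in the statement has probability $P(\mathrm{Bin}(n,R)\le j-1)$. This is nonincreasing in $R$, and its integral over $R\in[0,1]$ is $j/(n+1)$. □

### 3.2 A remark on what the direct rule does not achieve

Average validity does not make the direct rule a substitute for the highest density region.

First, under (N), it has conditional coverage exactly $\alpha$ at almost every $x$ only if it does not depend on $x$. Indeed, exact conditional coverage forces $t>0$, and Theorem 3.1 (ii) applies.

Second, its conditional coverage can be any measurable function $\gamma:\mathcal X\to[\eta,1]$ with mean $\alpha$, where $\eta>0$. Let $f(\cdot|x)$ spread mass $\gamma(x)$ uniformly on $[0,1]$, and the rest uniformly on a fixed disjoint interval longer than $1/\eta$. Then $\mathcal C^D(x)=[0,1]$ for every $x$.

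Third, each $\mathcal C^D(x)$ has marginal probability at least $\alpha$. It is therefore at least as long as the shortest valid region that ignores $x$.

## 4 Prediction from mismatched pairs

### 4.1 The exact worst case

A region has conditional probability at least $\alpha$ under $f_\rho$ precisely when
$$(1-\rho)\,e_{\mathcal C}(x)+\rho\,m_{\mathcal C}(x)\le\varepsilon. \tag{6}$$
Dropping the second term gives the contamination bound $\varepsilon/(1-\rho)$. Inequality (3) does better, because it limits the total error that can be made at points where $m_{\mathcal C}$ is small.

For $\varepsilon\in[0,1]$, set $W_0(\varepsilon)=\varepsilon$ and, for $0<\rho<1$,
$$W_\rho(\varepsilon)=\begin{cases}\dfrac{\varepsilon}{\rho}\Big[1-\exp\Big(-\dfrac{\rho}{1-\rho}\Big)\Big], & \varepsilon\le1-\rho,\\[3mm] \dfrac1\rho\Big[\varepsilon-(1-\rho)\exp\Big(-\dfrac{1-\varepsilon}{1-\rho}\Big)\Big], & \varepsilon\ge1-\rho.\end{cases}$$

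**Theorem 4.1.** *Let $\varepsilon,\rho\in(0,1)$. Every $r$-ordered region satisfying (6) a.e. has error at most $W_\rho(\varepsilon)$. Moreover,*
$$\sup\ P\big(Y\notin\mathcal C^H_\rho(X)\big)=W_\rho(\varepsilon),$$
*where the supremum is over all laws of $(X,Y)$ with a conditional density. It is unchanged if $X$ is required to be uniform on $[0,1]$ and $f_\rho$ to satisfy (N).*

*Proof.* Define
$$b(s)=\min\Big\{1,\frac{(\varepsilon-\rho s)_+}{1-\rho}\Big\},\qquad I(v)=\int_0^v\frac{ds}{b(s)},\qquad s_*=\frac{(\varepsilon-1+\rho)_+}{\rho}. \tag{7}$$
For $s_*\le v<\varepsilon/\rho$,
$$I(v)=s_*+\frac{1-\rho}{\rho}\,\ln\frac{\varepsilon-\rho s_*}{\varepsilon-\rho v}.$$
Hence $v=W_\rho(\varepsilon)$ is the unique solution of $I(v)=1$.

Condition (6) gives $e_{\mathcal C}\le b(m_{\mathcal C})$. Theorem 2.1 gives $\int_{\{m_{\mathcal C}\le s\}}e_{\mathcal C}\,d\mu\le s$ for all $s\ge0$. Lemma 6.1 turns these two facts into $I(\operatorname{err}(\mathcal C))\le1$, which is the upper bound. It applies in particular to $\mathcal C^H_\rho$. Densities approaching the bound are constructed in section 6.2. □

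The derivative of $W_\rho$ is constant on $[0,1-\rho]$ and then decreases continuously to $0$. Thus $W_\rho$ is nondecreasing and concave on $[0,1]$.

**Corollary 4.1.** *Let $z^*=1.7932\ldots$ be the positive root of $\exp(z)=1+z+z^2$, and let*
$$\kappa^*=(1+1/z^*)\big(1-\exp(-z^*)\big)=1.2984\ldots$$
*Then $\operatorname{err}(\mathcal C^H_\rho)\le\kappa^*\varepsilon$ for every $f$ and every $\rho\in[0,1)$. For each $\varepsilon\le1/(1+z^*)\approx0.358$, no smaller constant has this property.*

*Proof.* The case $\rho=0$ is clear. Otherwise put $z=\rho/(1-\rho)$ and $\kappa(z)=(1+1/z)(1-\exp(-z))$. By concavity, $W_\rho(\varepsilon)\le\kappa(z)\varepsilon$, with equality for $\varepsilon\le1/(1+z)$.

The derivative $\kappa'(z)$ has the sign of $1+z+z^2-\exp(z)$. This changes sign once, from positive to negative, since $(\exp(z)-1-z)/z^2$ increases from $1/2$ to $\infty$. □

A nominal error of $\varepsilon/\kappa^*$ therefore protects against every constant mismatch rate, with no need to estimate it. The table gives the guaranteed coverage of a nominal 90% region, rounded to one decimal.

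| Mismatch rate $\rho$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| Contamination bound (%) | 88.9 | 85.7 | 80.0 | 66.7 | 0 |
| Exact worst case (%) | 89.5 | 88.4 | 87.4 | 87.1 | 88.9 |

The bound is stable under errors in the density and in the level.

**Proposition 4.1.** *Let $\rho\in[0,1)$ and $\varepsilon\in[0,1]$. Let $\mathcal C$ be a level set of a measurable function $p\ge0$, and put*
$$\Delta=\iint|p-f_\rho|\,dy\,d\mu,\qquad d=\int\big((1-\rho)e_{\mathcal C}+\rho m_{\mathcal C}-\varepsilon\big)_+\,d\mu .$$
*Then $\operatorname{err}(\mathcal C)\le W_\rho(\varepsilon)+(\Delta+d)/(1-\rho)$.*

*Proof.* The region is $q$-ordered for $q=\psi_\rho(p/g)$. Since $r=\psi_\rho(f_\rho/g)$, we have $\|q-r\|_{L^1(\mu\otimes\nu)}\le\Delta/(1-\rho)$.

Let $e=\min\{e_{\mathcal C},b(m_{\mathcal C})\}$, with $b$ as in (7). Theorem 2.1 and Lemma 6.1 give $\int e\,d\mu\le W_\rho(\varepsilon)+\Delta/(1-\rho)$. Here the identity $I(W_\rho(\varepsilon))=1$ also holds for $\rho=0$ or $\varepsilon=1$ when $\varepsilon>0$, and $e=0$ when $\varepsilon=0$. Finally, $\int(e_{\mathcal C}-e)\,d\mu\le d/(1-\rho)$ by the definition of $b$. □

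### 4.2 Variable rates, false values and other shapes

**Proposition 4.2.** *Let $\rho:\mathcal X\to[0,1]$ be measurable, and let $\mathcal C(x)$ be the highest density region at level $\alpha$ of $(1-\rho(x))f(\cdot|x)+\rho(x)g$. Then $P(Y\in\mathcal C(X))\ge\alpha^2$, and equality is possible for every $\alpha$.*

*Proof.* Let $t(x)$ be the level. Where $\rho(x)<1$, set $\tau_y(x)=\psi_{\rho(x)}(t(x)/g(y))$. Where $\rho(x)=1$, set $\tau_y(x)=0$ if $g(y)\ge t(x)$, and $\tau_y(x)=\infty$ otherwise. These thresholds are nonincreasing in $g(y)$, and they show that $\mathcal C$ is $r$-ordered.

By (6) with $\rho(x)$, we have $e_{\mathcal C}\le\varepsilon$ wherever $m_{\mathcal C}>\varepsilon$. Apply Theorem 2.1 and Lemma 6.1 with $b=1$ on $[0,\varepsilon]$ and $b=\varepsilon$ beyond. This gives
$$\operatorname{err}(\mathcal C)\le\varepsilon+\varepsilon(1-\varepsilon)=1-\alpha^2.$$
An example with equality is given in section 6.2. □

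The next result concerns correctly paired data. In the terms of [4], it bounds the prior probability that a highest posterior density region covers a false value.

**Proposition 4.3.** *Let $f$ satisfy (N), and let $Y'\sim\nu$ be independent of $X$. Then*
$$P\big(Y'\in\mathcal C^H(X)\big)\le\frac{1+\alpha}{2},$$
*and this bound is the best possible for every $\alpha$.*

*Proof.* Write $m=m_{\mathcal C^H}$. By (N), $e_{\mathcal C^H}=\varepsilon$ a.e., so (3) reads $\varepsilon\,\mu\{m\le s\}\le s$. Hence
$$\int m\,d\mu\ge\int_0^\varepsilon(1-s/\varepsilon)\,ds=\varepsilon/2,$$
which is the bound.

For sharpness, regard the density $f_\rho$ of section 6.2 as the true conditional density. Its marginal is still $g$. Since (6) is an equality in that example, $\int m\,d\mu$ can be made arbitrarily close to $[\varepsilon-(1-\rho)W_\rho(\varepsilon)]/\rho$. This tends to $\varepsilon/2$ as $\rho\to0$. □

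**Remark 4.1.** The shape of the region matters in Theorem 4.1. The half-lines $(-\infty,u(x)]$ form an $r$-ordered region: take $\tau_y(x)=0$ for $y\le u(x)$, and $\infty$ otherwise. The same holds for $[l(x),\infty)$. For a constant $\rho\in(0,1)$, three cases can be compared.

1. The equal-tailed interval of $f_\rho$ has error at most $2W_\rho(\varepsilon/2)\le\kappa^*\varepsilon$.

2. For an arbitrary interval $[l(x),u(x)]$ satisfying (6), adding (3) for the two half-lines gives $\int_{\{m_{\mathcal C}\le s\}}e_{\mathcal C}\,d\mu\le2s$. Lemma 6.1, with $k=2$ and $b(s)=(\varepsilon-\rho s)_+/(1-\rho)$, bounds the error by
$$\frac{2\varepsilon}{\rho}\Big[1-\exp\Big(-\frac{\rho}{2(1-\rho)}\Big)\Big]\le2.22\,\varepsilon .$$

3. For arbitrary unions of two intervals, the contamination bound cannot be improved. Take $k$ equally likely values of $x$ and disjoint intervals $B_1,\dots,B_{k+1}$. At the $i$th value, put mass $\theta=\min\{1,\varepsilon/(1-\rho+\rho/k)\}$ on $B_i$ and the rest on $B_{k+1}$, and predict $\mathbb R\setminus B_i$. Then (6) holds, and the error $\theta$ tends to $\min\{1,\varepsilon/(1-\rho)\}$ as $k\to\infty$.

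Highest density regions keep the constant $\kappa^*$ whatever their number of components.

## 5 Estimated regions

### 5.1 The quantile-copula predictors

The estimator of Faugeras [5] is $\hat f_n(y|x)=\hat g(y)\,\hat r(x,y)$, where
$$\hat g(y)=\frac1{nh_n}\sum_{i=1}^nK_0\Big(\frac{y-Y_i}{h_n}\Big),$$
$$\hat r(x,y)=\frac1{na_n^2}\sum_{i=1}^nK\Big(\frac{F_n(x)-F_n(X_i)}{a_n}\Big)K\Big(\frac{G_n(y)-G_n(Y_i)}{a_n}\Big),$$
and $F_n,G_n$ are the empirical distribution functions.

Let $\hat{\mathcal C}^H_n(x)$ and $\hat{\mathcal C}^D_n(x)$ be the sets $\{y:\hat f_n(y|x)\ge\hat t(x)\}$ given by the two rules of [6].

1. For $\hat{\mathcal C}^H_n$, the level is the largest one for which the set carries at least a fraction $\alpha$ of $\int\hat f_n(y|x)\,dy$. It is $0$ if this integral vanishes. This is the simulation rule with an infinite simulated sample.

2. For $\hat{\mathcal C}^D_n$, the level is the $\lfloor\varepsilon n\rfloor$th smallest of $\hat f_n(Y_1|x),\dots,\hat f_n(Y_n|x)$. The same sample serves for estimation and calibration.

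**Assumption A.** $X$ is real and has a density. The training pairs are i.i.d., with covariate law $\mu$ and conditional density $f_\rho$, for a constant $\rho\in[0,1)$. The correct pair $(X,Y)$ is independent of them.

**Assumption B.** $K_0$ is a bounded probability density, and $K$ is a Lipschitz probability density supported in $[-1,1]$. Moreover $h_n,a_n\to0$, $nh_n\to\infty$ and $na_n^2\to\infty$.

The probabilities below are over both the sample and $(X,Y)$.

**Theorem 5.1.** *Let Assumptions A and B hold.*

*(i) $\limsup_nP\big(Y\notin\hat{\mathcal C}^H_n(X)\big)\le W_\rho(\varepsilon)$.*

*(ii) If $f_\rho$ satisfies (N), then for $\bullet=H$ and $\bullet=D$,*
$$P\big(Y\in\hat{\mathcal C}^\bullet_n(X)\,\triangle\,\mathcal C^\bullet_\rho(X)\big)\to0 .$$
*Under (N), therefore, $\lim_nP\big(Y\in\hat{\mathcal C}^D_n(X)\big)\ge\alpha$. The bound in (i) is the best possible.*

*Proof.* (i) Let $\Delta_n=\iint|\hat f_n-f_\rho|\,dy\,d\mu$. For fixed $x$, the complement $A$ of $\hat{\mathcal C}^H_n(x)$ satisfies $\int(\mathbb I_A-\varepsilon)\hat f_n\,dy\le0$. Hence
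$$\int_Af_\rho\,dy-\varepsilon\le\int(\mathbb I_A-\varepsilon)(f_\rho-\hat f_n)\,dy\le\int|f_\rho-\hat f_n|\,dy .$$
Proposition 4.1 thus applies with $d\le\Delta_n$, and gives
$$\operatorname{err}(\hat{\mathcal C}^H_n)\le W_\rho(\varepsilon)+\frac{2\Delta_n}{1-\rho}.$$
The left side is at most $1$, and $\Delta_n\to0$ in probability by Proposition 6.1 (a). Taking expectations proves (i).

(ii) For rule $H$, let $\lambda_x$ have density $f_\rho(\cdot|x)$, and let $\hat\lambda_x$ have density proportional to $\hat f_n(\cdot|x)$ (any law if this function is a.e. zero). For rule $D$, let $\lambda_x=\nu$, and let $\hat\lambda_x$ be the empirical law of the $Y_i$. For every bounded Lipschitz function $\chi$,
$$\int\chi(\hat f_n(y|X))\,\hat\lambda_X(dy)\to\int\chi(f_\rho(y|X))\,\lambda_X(dy)\quad\text{in probability}. \tag{8}$$
For $H$, this holds because $\int|\hat f_n(y|X)-f_\rho(y|X)|\,dy\to0$ in probability, by Proposition 6.1 (a). For $D$, Proposition 6.1 (b) and exchangeability let us replace $\hat f_n$ by $f_\rho$ in the empirical mean. The law of large numbers then applies conditionally on $X$.

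Also, $\hat f_n(Y|X)\to Z:=f_\rho(Y|X)$ in probability. Indeed, given the sample, the mean absolute difference on the event $\{f(Y|X)\le M\}$ is at most $M\Delta_n$.

From any subsequence, extract a further one along which this convergence and (8) hold almost surely, for a countable convergence-determining family of functions $\chi$. The law of $\hat f_n(\cdot|X)$ under $\hat\lambda_X$ then converges weakly to the law of $f_\rho(\cdot|X)$ under $\lambda_X$.

The level $\hat t(X)$ is a quantile of order $\varepsilon+o(1)$ of the first law. Its limit points therefore lie in the interval $[t_-(X),t_+(X)]$ of $\varepsilon$-quantiles of the second, whose right end is the level of $\mathcal C^\bullet_\rho(X)$. So the two regions eventually agree at $Y$, unless $Z\in[t_-(X),t_+(X)]$.

That event is null. The law of $Y$ given $X=x$ is absolutely continuous with respect to $\lambda_x$ for almost every $x$, and $\lambda_x\{t_-<f_\rho<t_+\}=0$. The endpoints carry no mass, by (N) and because $Z>0$ almost surely.

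This proves the convergence. The last two assertions follow from Theorems 3.1 and 4.1, and from $\operatorname{err}(\mathcal C^H)=\varepsilon$ under (N) when $\rho=0$. □

For $\rho=0$, this settles the status of the hypothesis in [6, Proposition 4.1]. Under A, B and (N), suppose that the direct level converges to the true level at almost every $x$. Then $\mathcal C^D$ has conditional coverage $\alpha$ a.e., so by section 3.2 it does not depend on $x$. The direct rule is thus inconsistent outside this degenerate case, while remaining asymptotically valid on average.

### 5.2 A finite-sample conformal bound

Let $\mathcal X$ be arbitrary again. Fix a conditional density $p$ satisfying (N), for instance one fitted on separate data. The HPD-split method of Izbicki, Shimizu and Stern [8] uses the score
$$S(x,y)=\int p(y'|x)\,\mathbb I\{p(y'|x)\le p(y|x)\}\,dy' .$$
Compute it on $n$ i.i.d. calibration pairs with covariate law $\mu$ and conditional density $f_\rho$. Let $T$ be the $\lfloor\varepsilon(n+1)\rfloor$th smallest score, or $0$ if this index is zero. The prediction region is $\{S\ge T\}$.

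**Theorem 5.2.** *For every $n$ and every $\rho\in[0,1)$, an independent correct pair satisfies*
$$P\big(S(X,Y)<T\big)\le W_\rho(\varepsilon)+\frac{3\Delta}{2(1-\rho)},\qquad\Delta=\iint|p-f_\rho|\,dy\,d\mu .$$

*Proof.* For $s\in[0,1]$, the region $\mathcal C_s=\{S\ge s\}$ is a level set of $p$. By (N), almost all its sections have $p(\cdot|x)$-probability $1-s$.

Let $J_s(x)$ be the $f_\rho(\cdot|x)$-probability of $\mathcal C_s(x)^c$, and let $\bar J_s=\int J_s\,d\mu$. Then $|J_s(x)-s|\le\frac12\int|p-f_\rho|\,dy$, so
$$\int(J_s-\bar J_s)_+\,d\mu=\frac12\int|J_s-\bar J_s|\,d\mu\le\int|J_s-s|\,d\mu\le\frac\Delta2 .$$
Proposition 4.1, at nominal error $\bar J_s$, gives
$$\operatorname{err}(\mathcal C_s)\le W_\rho(\bar J_s)+\frac{3\Delta}{2(1-\rho)}.$$

Now $E\bar J_T$ is the probability that a further pair from the calibration law has score below $T$. By the usual rank argument [11], it is at most $\varepsilon$. Put $s=T$ and apply Jensen's inequality to the concave nondecreasing function $W_\rho$. □

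## 6 Appendix

### 6.1 A rearrangement lemma

**Lemma 6.1.** *Let $b:[0,\infty)\to[0,\infty)$ be nonincreasing, and let $e,m:\mathcal X\to[0,1]$ be measurable with $e\le b(m)$ a.e. Suppose that, for some $k>0$ and $\delta\ge0$,*
$$\int_{\{m\le s\}}e\,d\mu\le ks+\delta\qquad\text{for all }s\ge0 .$$
*Then, with $\bar e=\int e\,d\mu$ and $1/0=\infty$,*
$$k\int_0^{(\bar e-\delta)_+/k}\frac{ds}{b(s)}\le1 .$$

*Proof.* We may assume $\bar e>\delta$. Let $\Lambda$ be the image of the measure $e\,d\mu$ under $m$. For $0<u<\bar e$, let $\zeta(u)=\inf\{s\ge0:\Lambda[0,s]\ge u\}$. Then $u\le\Lambda[0,\zeta(u)]\le k\zeta(u)+\delta$. Since $1/b$ is nondecreasing,
$$1\ge\int_{\{e>0\}}\frac{e}{b(m)}\,d\mu=\int_0^{\bar e}\frac{du}{b(\zeta(u))}\ge\int_\delta^{\bar e}\frac{du}{b((u-\delta)/k)} .$$
A change of variable concludes the proof. □

### 6.2 Extremal densities

For $L>1$, let $B_1,B_2,\dots$ be disjoint closed intervals, $B_j$ having length $L^{-j}$. Let $\phi_j$ be the probability density on $B_j$ that increases linearly from $L^j/2$ to $3L^j/2$. We use the following fact. If the weights of a finite mixture of the $\phi_j$ lie in $[\beta,1]$ and $L>3/\beta$, then all its values on $B_{j+1}$ exceed all its values on $B_j$. Such a mixture has no flat part at a positive level.

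**Sharpness in Theorem 4.1.** Use the notation (7), and fix $v$ with $s_*<v<W_\rho(\varepsilon)$. We first find points $0=s_0<s_1<\dots<s_k<\varepsilon/\rho$ with $s_1\ge s_*$ and $s_k>v$, such that the numbers
$$\omega_i=\frac{s_i-s_{i-1}}{b(s_i)}$$
sum to one.

Since $I(v)<1$, some subdivision of $[0,v]$ has a right Riemann sum for $1/b$ below $1$. If $s_*>0$, then $b=1$ on $[0,s_*]$, so this interval can be taken as the first cell. As $s$ goes from $v$ to $\varepsilon/\rho$, the ratio $(s-v)/b(s)$ grows continuously from $0$ to $\infty$. One further point $s_k$ therefore brings the sum to $1$.

Because $s_*\le s_i<\varepsilon/\rho$,
$$(1-\rho)\,b(s_i)+\rho s_i=\varepsilon,\qquad1\le i\le k. \tag{9}$$
Also $s_k=\sum_i\omega_ib(s_i)<1$, since equality would require $b(1)=1$, which is false for $\varepsilon<1$.

Let $X$ be uniform on $[0,1]$, and cut $[0,1]$ into cells of lengths $\omega_1,\dots,\omega_k$. On the $i$th cell put
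$$f(\cdot|x)=b(s_i)\,\phi_i+(1-b(s_i))\,\phi_{k+1}.$$
The marginal density is
$$g=\sum_{j\le k}(s_j-s_{j-1})\,\phi_j+(1-s_k)\,\phi_{k+1}.$$
Hence $f_\rho(\cdot|x)$ is a mixture of $\phi_1,\dots,\phi_{k+1}$ with positive weights that do not depend on $L$. On the $i$th cell, its first $i$ weights sum to $\varepsilon$, by (9).

For large $L$, it follows that $\mathcal C^H_\rho(x)=B_{i+1}\cup\dots\cup B_{k+1}$ on that cell. Thus $f_\rho$ satisfies (N), condition (6) is an equality, and
$$\operatorname{err}(\mathcal C^H_\rho)=\sum_i\omega_i\,b(s_i)=s_k>v .$$
Letting $v$ increase to $W_\rho(\varepsilon)$ completes the proof.

**Equality in Proposition 4.2.** On a cell of mass $\varepsilon$, take $f=\phi_1$ and $\rho=1$. Elsewhere, take $f=\varepsilon\phi_2+\alpha\phi_3$ and $\rho=0$. Then $g=\varepsilon\phi_1+\alpha\varepsilon\phi_2+\alpha^2\phi_3$.

For large $L$, the region is $B_2\cup B_3$ on the first cell, with conditional coverage $0$. It is $B_3$ on the second, with conditional coverage $\alpha$. The average coverage is $\alpha^2$.

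### 6.3 Consistency of the estimator without smoothness

We use the following theorem of Devroye [2]. For i.i.d. observations from any density on $\mathbb R^d$, and any probability density as kernel, the $L^1$ error of the kernel estimator tends to zero almost surely if $h\to0$ and $nh^d\to\infty$. The error is at most $2$, so it also tends to zero in mean. The comparison with an estimator based on the true marginals follows [5, 6].

**Proposition 6.1.** *Under Assumptions A and B, the following tend to zero in probability:*

*(a) $\iint|\hat f_n-f_\rho|\,dy\,d\mu$;*

*(b) $\hat f_n(Y_1|X)-f_\rho(Y_1|X)$.*

*Proof.* Write $a=a_n$ and $r_\rho=f_\rho/g$. Define $\bar r$ like $\hat r$, with $F,G$ in place of $F_n,G_n$. It is the kernel estimator of the density of $(F(X_i),G(Y_i))$, evaluated at $(F(x),G(y))$. By Devroye's theorem,
$$E\|\hat g-g\|_{L^1(\mathbb R)}\to0,\qquad E\|\bar r-r_\rho\|_{L^1(\mu\otimes\nu)}\to0. \tag{10}$$

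Let $\xi_n=\max(\|F_n-F\|_\infty,\|G_n-G\|_\infty)$. Since $\xi_n=O_P(n^{-1/2})$, we have $\xi_n/a\to0$ in probability. Work on the event $\xi_n\le a/2$.

The $i$th products of kernels in $\hat r$ and $\bar r$ are bounded, and differ by at most a constant times $\xi_n/a$. Both vanish unless
$$|F(x)-F(X_i)|\le2a\quad\text{and}\quad|G(y)-G(Y_i)|\le2a .$$
The first condition holds on a set of $\mu$-measure at most $4a$. For any $y$, the second holds for at most $n(4a+2\xi_n)\le5na$ indices. Hence, for a constant $C_K$ depending only on $K$,
$$\sup_y\int|\hat r-\bar r|\,d\mu\le C_K\,\xi_n/a,\qquad\sup_y\int\hat r\,d\mu\le C_K. \tag{11}$$
It follows that
$$\iint|\hat f_n-f_\rho|\,dy\,d\mu\le C_K\|\hat g-g\|_{L^1(\mathbb R)}+C_K\,\xi_n/a+\|\bar r-r_\rho\|_{L^1(\mu\otimes\nu)},$$
which proves (a).

For (b), let $\hat g^-$ and $\bar r^-$ be computed without the first observation, with the same bandwidths. Then
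$$\hat g(Y_1)=\frac{n-1}n\,\hat g^-(Y_1)+\frac{K_0(0)}{nh_n},\qquad\bar r(X,Y_1)=\frac{n-1}n\,\bar r^-(X,Y_1)+R_n,$$
where $R_n\ge0$ and $ER_n\le K(0)/(na)\to0$.

The pair $(X,Y_1)$ has law $\mu\otimes\nu$ and is independent of $\hat g^-$ and $\bar r^-$, which also satisfy (10). This gives $\bar r^-(X,Y_1)\to r_\rho(X,Y_1)$ in probability. Restricting to $\{g(Y_1)\le M\}$ and letting $M\to\infty$ gives $\hat g^-(Y_1)\to g(Y_1)$ in probability.

Finally, $\hat r(X,Y_1)-\bar r(X,Y_1)\to0$ in probability, because (11) is uniform in $y$ and $X$ is independent of the sample. Multiplying the two factors proves (b). □
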